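# A note on bounding the Chvátal-rank of H-free graphs by the clique number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the graphs $H$ for which the Chvátal-rank of the clique relaxation of the stable set polytope is bounded, over all $H$-free graphs, by a function of the clique number. This happens if and only if $H$ is the claw or an induced subgraph of $P_4+sK_1$ for some $s$. For every other $H$, the rank is already unbounded on $H$-free graphs with clique number at most four. Along the way we prove that, for fixed $s$ and fixed clique number, only finitely many $(P_4+sK_1)$-free graphs support a facet.

Let $P$ be a rational polytope and $P^I$ the convex hull of its integer points. A *Chvátal-Gomory cut* for $P$ is an inequality $cx\le b$, with $c$ and $b$ integral, such that $cx<b+1$ throughout $P$. Imposing all these cuts gives a polytope $P^1$, and repeating the operation $t$ times gives $P^t$, with $P^0=P$. The sequence reaches $P^I$ [4], and the number of steps needed is the *Chvátal-rank* of $P$. It follows from the definition that every affine map $\varphi$ with integer coefficients satisfies

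$$\varphi(R)\subseteq P\quad\Longrightarrow\quad \varphi(R^t)\subseteq P^t\ \text{ for all } t. \tag{1}$$

For a graph $G=(V,E)$, the incidence vectors of the stable sets are the vertices of the *stable set polytope* $\mathrm{STAB}(G)$. Writing $x(U)=\sum_{v\in U}x_v$, its *clique relaxation* is

$$\mathrm{QSTAB}(G)=\{x\ge 0:\ x(Q)\le 1\text{ for every clique }Q\}.$$

We denote the Chvátal-rank of $\mathrm{QSTAB}(G)$ by $\rho(G)$, and the stability and clique numbers by $\alpha(G)$ and $\omega(G)$. The graphs with $\rho(G)=0$ are the perfect ones [5].

A graph is *$H$-free* if it has no induced copy of $H$. We write $P_n$ and $K_n$ for the path and the complete graph on $n$ nodes, and $+$ for disjoint union. The *claw* is $K_{1,3}$, and the *fork* is the claw with one edge subdivided. A graph is *quasi-line* if each neighborhood is covered by two cliques.

Edmonds conjectured that $\rho(G)\le1$ for claw-free graphs. This fails for a quasi-line graph [11, 15], and the rank is unbounded even on graphs with stability number two [6]. A positive statement comes from *clique family inequalities*. Given a family $\mathcal Q$ of cliques and a positive integer $p$, put $r=|\mathcal Q|\bmod p$. Let $V_p$ and $V_{p-1}$ consist of the nodes covered at least $p$ times and exactly $p-1$ times by $\mathcal Q$. The inequality $(\mathcal Q,p)$ reads

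$$(p-r)\,x(V_p)+(p-r-1)\,x(V_{p-1})\le (p-r)\left\lfloor |\mathcal Q|/p\right\rfloor .$$

Pêcher and Wagler [16] derived it in at most $\min\{r,p-r\}$ rounds of cuts. They concluded that webs (powers of cycles) with a fixed clique number have bounded Chvátal-rank, and their argument applies to all quasi-line graphs.

This suggests a polyhedral counterpart of $\chi$-boundedness [12]. Call a graph class *$\rho$-bounded* if there is a function $f$ with $\rho(G)\le f(\omega(G))$ for all its members. Does Edmonds' conjecture survive in this weaker form, and which graphs can take the place of the claw?

We show that the $H$-free graphs are $\rho$-bounded exactly when $H$ is the claw or an induced subgraph of $P_4+sK_1$ for some $s$ (Corollary 9). We treat the two positive cases first, then construct graphs of large rank, and end with some consequences.

**Claw-free graphs.** Besides Edmonds' description of the matching polytope [7], we use two known results. The first combines work of Chudnovsky and Seymour [2], Eisenbrand et al. [8] and Stauffer [19]; see [1, Sections 2.2 and 3.2] for a summary.

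**(Q)** *If $G$ is quasi-line and $\omega(G)\le k$, then $\mathrm{STAB}(G)$ is described by nonnegativity constraints, clique constraints and clique family inequalities with $p\le k$.*

In particular, the left-hand coefficients of this description are at most $k$, and $\rho(G)\le k/2$ by [16].

A *strip decomposition* of $G$ consists of a loopless multigraph $\Gamma$, a partition of $V$ into sets $X_e$ indexed by the edges of $\Gamma$, and a clique $A_h\subseteq X_e$ for each half-edge $h=(e,u)$ of $\Gamma$. The two cliques in $X_e$ may be empty and may overlap. For $e\ne e'$, a node of $X_e$ and a node of $X_{e'}$ must be adjacent exactly when they lie in $A_{(e,u)}$ and $A_{(e',u)}$ for a common end $u$. Let $J_e$ arise from $G[X_e]$ by adding two nonadjacent nodes whose neighborhoods are the two cliques in $X_e$.

The second result is a weak form of the structure theorem of Chudnovsky and Seymour [3], in the version of Hermelin, Mnich and van Leeuwen [13, Section 4]. Strips with fewer than two ends are given private ends with empty cliques, and components are treated separately.

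**(S)** *Every claw-free graph has a strip decomposition in which, for each $e$, the graph $J_e$ is quasi-line or $\alpha(G[X_e])\le4$.*

The facets of such compositions were studied by Galluccio, Gentile and Ventura [10]. We do not need their list. Instead we replace strips by matching gadgets, an idea used by Faenza, Oriolo and Stauffer [9] for separation, and we keep track of denominators. The rounding step is a variant of the induction in [16].

**Lemma 1** *Let $g$ and $w$ be affine functions with integer coefficients, and let $D$ be a positive integer. If $g\ge D|2w-1|$ on $P$, then $g\ge D$ on $P^{2D}$.*

**Proof:** We show that $g\ge j$ on $P^{2j}$ for $0\le j\le D$. This is clear for $j=0$. Suppose it holds for some $j<D$. Combining $g\ge j$ and $g\ge 2Dw-D$ with weights $1-\frac1{2D}$ and $\frac1{2D}$ gives

$$g-w\ \ge\ j-\frac{D+j}{2D}\ >\ j-1 .$$

So $g-w\ge j$ on $P^{2j+1}$, and symmetrically $g-(1-w)\ge j$. Their average is $g\ge j+\frac12$, and one more round gives $g\ge j+1$. $\square$

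Consider one strip $X=X_e$ with cliques $A,B$. The *state* of a stable set $S\subseteq X$ is the pair of bits $(|S\cap A|,|S\cap B|)$. A point $x\in\mathrm{STAB}(G[X])$ is the mean of some probability distribution on stable sets. For such a distribution, let $p_{ij}$ be the probability of state $(i,j)$, and put $\delta=p_{01}+p_{10}$. With $a=x(A)$ and $b=x(B)$, we have

$$p_{10}=\frac{\delta+a-b}2,\quad p_{01}=\frac{\delta-a+b}2,\quad p_{11}=\frac{a+b-\delta}2,\quad p_{00}=1-\frac{a+b+\delta}2 . \tag{2}$$

For fixed $x$, the attainable values of $\delta$ form an interval $[\delta^-_e(x),\delta_e^+(x)]$. Since the numbers in (2) are nonnegative,

$$\delta_e^+(x)\ge|a-b|,\qquad 1-\delta_e^-(x)\ge|a+b-1| . \tag{3}$$

**Lemma 2** *For every $k$ there are positive integers $t_0$ and $D$ with the following property. If $\omega(G)\le k$ and $X_e$ is a strip as in (S), then $\rho(G[X_e])\le t_0$. Moreover, on $\mathrm{STAB}(G[X_e])$, each of $\delta_e^+$ and $1-\delta_e^-$ is a minimum of finitely many affine functions with coefficients in $\frac1D\mathbb Z$.*

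**Proof:** Let $v_A,v_B$ be the two added nodes of $J_e$. Obtain $J'$ by identifying them into a node $v_0$, and $J''$ by making them adjacent.

Suppose $J_e$ is quasi-line. Both operations map cliques to cliques, and the neighborhoods of $v_0,v_A,v_B$ are unions of two cliques. So $J'$ and $J''$ are quasi-line, with clique number at most $k+2$, and (Q) applies to them and to $G[X]$. If instead $\alpha(G[X])\le4$, Ramsey's theorem leaves finitely many possibilities for these three graphs. In both cases $\rho(G[X])$ is bounded in terms of $k$. Also, $\mathrm{STAB}(J')$ and $\mathrm{STAB}(J'')$ have integral descriptions whose positive left-hand coefficients all divide a number $D$ depending only on $k$.

Fix $x\in\mathrm{STAB}(G[X])$. The node $v_0$ can be added to exactly the stable sets of state $(0,0)$. Hence the largest attainable $p_{00}$ is

$$\max\{\xi:\ (x,\xi)\in\mathrm{STAB}(J')\}.$$

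In $J''$, giving $v_A$ the value $1-a$ forces it to be chosen whenever $A$ is missed. Then $v_B$ can be added in exactly the state $(1,0)$. Hence the largest attainable $p_{10}$ is

$$\max\{\xi:\ (x,1-a,\xi)\in\mathrm{STAB}(J'')\}.$$

In both problems $\xi=0$ is feasible, so only inequalities with a positive coefficient on $\xi$ matter. Solving these for $\xi$ expresses each maximum as a minimum of affine functions of $x$ with coefficients in $\frac1D\mathbb Z$. Finally, (2) gives $1-\delta_e^-=2\max p_{00}+a+b-1$ and $\delta_e^+=2\max p_{10}-a+b$. $\square$

We now put the strips together. Call $x\in\mathrm{QSTAB}(G)$ *locally feasible* if its restriction to each $X_e$ lies in $\mathrm{STAB}(G[X_e])$. Introduce a variable $z_h$ for every half-edge. A *form* is one of the expressions

$$1,\qquad z_h,\qquad 1-z_h,\qquad s_u=1-\sum_{h\text{ at }u}z_h,\qquad d_e=z_h-z_{h'},\qquad \bar d_e=z_h+z_{h'}-1,$$

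where, in the last two, $h$ and $h'$ are the halves of $e$. The *value* of a form at a locally feasible $x$ is obtained by putting $z_h=x(A_h)$.

The *cost* of $d_e$ is $\delta_e^+(x)$, the cost of $\bar d_e$ is $1-\delta_e^-(x)$, and the cost of any other form is its value. By (3) and the clique constraints, each cost is at least the absolute value of the form. A multiset of forms is *odd* if its sum has an odd constant term and an even coefficient on every $z_h$.

**Lemma 3** *If $x$ is locally feasible and every odd multiset has total cost at least $1$, then $x\in\mathrm{STAB}(G)$.*

**Proof:** We first choose numbers $\delta_e\in[\delta_e^-,\delta_e^+]$, one edge at a time, so that the hypothesis remains true when the costs of $d_e,\bar d_e$ are replaced by $\delta_e,1-\delta_e$.

Since costs are nonnegative, it is enough to check odd sets without repetitions. Those containing both or neither of $d_e,\bar d_e$ impose no condition on $\delta_e$. Let $\gamma$ be the least current cost of $\mathcal F\setminus\{d_e\}$ over odd sets $\mathcal F$ that contain $d_e$ but not $\bar d_e$. Define $\bar\gamma$ symmetrically. We need $1-\gamma\le\delta_e\le\bar\gamma$.

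The hypothesis gives $1-\gamma\le\delta_e^+$ and $\delta_e^-\le\bar\gamma$. Since $d_e+\bar d_e=2z_h-1$, the two sets of costs $\gamma$ and $\bar\gamma$ together form an odd multiset, so $1-\gamma\le\bar\gamma$. Thus a suitable $\delta_e$ exists.

For each $e$, fix a distribution $\mu_e$ on stable subsets of $X_e$ with mean $x|_{X_e}$ and $\delta=\delta_e$. Build a graph $M$ on the nodes of $\Gamma$ and new nodes $n_h$, $n_e$, one for each half-edge and each edge. Its edges and their weights $y$ are as follows.

- For $h=(e,u)$, the edge $un_h$ has weight $z_h$.
- For $e$ with halves $h,h'$, the edges $n_hn_{h'}$, $n_hn_e$, $n_{h'}n_e$ have weights $p_{00},p_{01},p_{10}$. These probabilities refer to $\mu_e$, with the first bit belonging to $h$.

The slack of the degree constraint is $s_u$ at $u$, zero at $n_h$, and $1-\delta_e$ at $n_e$. By [7], $y$ lies in the matching polytope provided that, for each node set $W$ of odd size, the slacks in $W$ and the weights of the edges leaving $W$ sum to at least $1$.

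Given $W$, take the form $s_u$ for each node $u$ of $\Gamma$ in $W$, and $z_h$ for each edge $un_h$ leaving $W$. For each triangle $T_e=\{n_h,n_{h'},n_e\}$ that meets $W$, take one further form from the table, up to exchanging $h$ and $h'$. The middle column counts the slacks in $W\cap T_e$ and the triangle edges leaving $W$.

| $W\cap T_e$ | contribution | form |
|---|---|---|
| $n_e$ | $1$ | $1$ |
| $n_h$ | $1-z_h$ | $1-z_h$ |
| $n_h,n_e$ | $z_h+2p_{00}$ | $z_h$ |
| $n_h,n_{h'}$ | $\delta_e$ | $d_e$ |
| $n_h,n_{h'},n_e$ | $1-\delta_e$ | $\bar d_e$ |

In every row, the form is congruent modulo 2 to $|W\cap T_e|+\sum_{n_h\in W\cap T_e}z_h$. So the sum of all chosen forms has constant term congruent to $|W|$. Modulo 2, the variable $z_h$ with $h=(e,u)$ occurs once for each end of $un_h$ in $W$, and once more if this edge leaves $W$. This count is even. The chosen multiset is therefore odd, and its cost is at least $1$. This proves the required inequality.

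Hence $y$ is the mean of a random matching, which always covers every $n_h$. Give $h=(e,u)$ the bit $1$ when $un_h$ is in the matching. The edge $e$ then has state $(0,0)$, $(0,1)$ or $(1,0)$ exactly when $n_hn_{h'}$, $n_hn_e$ or $n_{h'}n_e$, respectively, is in the matching. So its state has the same distribution as under $\mu_e$.

Draw $S_e$ from $\mu_e$ conditioned on this state. At most one half-edge at each node of $\Gamma$ has bit $1$, so $\bigcup_eS_e$ is stable. Its mean is $x$. $\square$

**Theorem 4** *The class of claw-free graphs is $\rho$-bounded.*

**Proof:** Let $G$ be claw-free with $\omega(G)\le k$. Take a decomposition as in (S), and $t_0,D$ as in Lemma 2. Applying (1) to the projections onto the strips shows that all points of $P=\mathrm{QSTAB}(G)^{t_0}$ are locally feasible.

Let $\mathcal F$ be odd. Its sum is $2w-1$, where $w$ is an affine function of $x$ with integer coefficients. The cost of each $f\in\mathcal F$ is a minimum of affine functions with coefficients in $\frac1D\mathbb Z$. Choose any one of them, $g_f$, and put $g=D\sum_f g_f$. On $P$ we have

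$$g\ \ge\ D\sum_{f\in\mathcal F}|f|\ \ge\ D|2w-1| .$$

Lemma 1 gives $\sum_f g_f\ge1$ on $P^{2D}$. This holds for all choices of the $g_f$, so $\mathcal F$ has cost at least $1$ throughout $P^{2D}$. By Lemma 3, $\rho(G)\le t_0+2D$. $\square$

**Graphs without $P_4+sK_1$.** Call $G$ *facet-inducing* if $\mathrm{STAB}(G)$ has a facet $cx\le\beta$ with all $c_v>0$. A *root* of this facet is a stable set of weight $\beta$. Roots are maximal stable sets, and their incidence vectors span $\mathbb R^V$ because $\beta>0$.

We shall bound the size of facet-inducing graphs. For colorings, Rzążewski [18] recently proved an analogous statement: for fixed $k$ and $s$, there are finitely many $k$-vertex-critical $(P_4+sK_1)$-free graphs. Our argument starts from the following property of roots.

**Lemma 5** *Let $G$ be facet-inducing and $\chi$-colorable. Among any $N\ge2\chi^s$ distinct roots, at least $N/\chi^s$ have $s$ nodes in common.*

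**Proof:** Suppose a set $T$ of $j<s$ nodes lies in $N'\ge N/\chi^j$ of the roots. As $N'\ge2$, the number $\beta'=\beta-c(T)$ is positive. Let $W$ consist of the nodes outside $T$ with no neighbor in $T$. Stable subsets of $W$ have weight at most $\beta'$, so $c(W)\le\chi\beta'$. Each of the $N'$ roots has weight $\beta'$ inside $W$. By averaging, some node of $W$ lies in at least $N'/\chi$ of them. Starting from $T=\emptyset$, we add such a node $s$ times. $\square$

**Theorem 6** *Let $s,k\ge1$ and $\chi=(2s+3)^{k-1}$. A facet-inducing $(P_4+sK_1)$-free graph with clique number at most $k$ has at most $(s+2)\,\chi\,(k\chi^s)^k$ nodes. Consequently, the $(P_4+sK_1)$-free graphs are $\rho$-bounded.*

**Proof:** Such a graph $G$ is $P_{2s+4}$-free, and hence $\chi$-colorable by Gyárfás' bound $(t-1)^{\omega-1}$ for $P_t$-free graphs [12].

A *$q$-packing* is a family of disjoint cliques of size $q$ with no edges between them. Let $\nu_q$ be the largest size of a $q$-packing, so that $\nu_1=\alpha(G)$ and $\nu_{k+1}=0$. We prove

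$$\nu_q\le\chi^s\,(k\,\nu_{q+1}+s+2)\qquad(1\le q\le k). \tag{4}$$

Let $Q_1,\dots,Q_N$ be a $q$-packing with $N=\nu_q$. We may assume $N\ge(s+2)\chi^s$.

*Step 1: passing to a $P_4$-free subgraph.* The map $x\mapsto(x(Q_i))_i$ is onto $\mathbb R^N$, so some $N$ roots have linearly independent images. By Lemma 5, there are $m\ge N/\chi^s\ge s+2$ of them, say $R_1,\dots,R_m$, that contain a common set $T$ of $s$ nodes.

After renumbering the cliques, the matrix $(|R_a\cap Q_i|)_{a,i\le m}$ is nonsingular. Its columns are therefore nonzero and distinct. Discard the other cliques, and choose a node $b_i\in Q_i\cap(R_1\cup\dots\cup R_m)$ for each $i\le m$. No $b_i$ has a neighbor in $T$.

Each $v\in T$ belongs to, or has a neighbor in, at most one $Q_i$. This is clear if $v$ belongs to one of the cliques. Otherwise, neighbors $y\in Q_j$ and $z\in Q_i$ with $i\ne j$ would give an induced path $b_j\,y\,v\,z$. Together with $s$ of the nodes $b_l$, $l\neq i,j$, it would induce $P_4+sK_1$.

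Let $W$ consist of the nodes outside $T$ with no neighbor in $T$, and let $I=\{i\le m: Q_i\subseteq W\}$. Then $|I|\ge m-s$, and $G[W]$ is $P_4$-free.

For $v\in W\setminus\bigcup_{i\in I}Q_i$, let $I(v)$ be the set of $i\in I$ such that $v$ is adjacent to all of $Q_i$. Let $\mathcal L$ be the family of distinct nonempty sets $I(v)$. We have

$$I(v)\neq\emptyset,\ \ j\in I\setminus I(v)\quad\Longrightarrow\quad v\text{ has no neighbor in }Q_j . \tag{5}$$

Otherwise a non-neighbor and a neighbor of $v$ in $Q_j$, followed by $v$ and by $b_i$ for some $i\in I(v)$, would induce a $P_4$.

*Step 2: for distinct $i,j\in I$, some member of $\mathcal L$ contains exactly one of them.* Since columns $i$ and $j$ differ, we may assume that some $R_a$ meets $Q_j$ and misses $Q_i$. By maximality of $R_a$, each node of $Q_i$ has a neighbor in $R_a\setminus T\subseteq W$. Choose $v\in R_a\setminus T$ with the most neighbors in $Q_i$.

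Suppose $y\in Q_i$ is not adjacent to $v$, and let $v'\in R_a\setminus T$ be a neighbor of $y$. By the choice of $v$, some $z\in Q_i$ is adjacent to $v$ but not to $v'$. Then $v\,z\,y\,v'$ is an induced $P_4$ in $W$, which is impossible. Thus $v$ is adjacent to all of $Q_i$. It lies in none of the cliques, and $i\in I(v)$. As $R_a$ is stable and meets $Q_j$, we have $j\notin I(v)$.

*Step 3: counting.* Suppose $i\in I(v)\cap I(v')$ and $j\in I(v)\setminus I(v')$. Then $v$ and $v'$ are adjacent, since otherwise $b_j\,v\,b_i\,v'$ is an induced path by (5). Moreover $I(v')\subseteq I(v)$, since an index $l\in I(v')\setminus I(v)$ would give the induced path $b_j\,v\,v'\,b_l$.

Hence $\mathcal L$ is laminar, and distinct members containing a given index come from pairwise adjacent nodes. So each index lies in at most $k$ members. By Step 2, the minimal members are singletons.

For each singleton $\{i\}\in\mathcal L$, choose $v_i$ with $I(v_i)=\{i\}$. Two such nodes $v_i,v_j$ are nonadjacent, as otherwise $b_i\,v_i\,v_j\,b_j$ is an induced path. By (5), the cliques $Q_i\cup\{v_i\}$ form a $(q+1)$-packing. Every member of $\mathcal L$ contains a singleton member, so $|\mathcal L|\le k\nu_{q+1}$.

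By Step 2 again, at most one index of $I$ lies in no member, and the smallest members containing the other indices are pairwise distinct. Therefore $m-s\le|I|\le k\nu_{q+1}+1$, which proves (4).

Iterating (4) gives $\alpha(G)\le(s+2)(k\chi^s)^k$, and $|V|\le\chi\,\alpha(G)$ yields the first assertion.

For the second, recall that each facet other than a nonnegativity constraint is supported on a facet-inducing induced subgraph. For fixed $s$ and $k$ there are finitely many of these. By (1), the largest of their ranks bounds $\rho$. $\square$

**Large rank with small cliques.** We follow a point along a line through the successive closures, as in [4, 6]. Write $\mathbf 1$ for the all-ones vector.

**Lemma 7** *Let $a\ge0$ and $q\ge1$ be integers. Suppose that $0\in P$ and that $\theta\mathbf 1\in P^I$ for some $\theta>a/q$. If $(a/q+\varepsilon)\mathbf 1\in P$ with $\varepsilon>0$, then $\big(a/q+\varepsilon/(q+1)^t\big)\mathbf 1\in P^t$ for all $t$.*

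**Proof:** It suffices to treat $t=1$. Let $cx\le b$ be a cut and put $C=c\mathbf 1$. Since $b\ge0$, we may assume $C>0$. From $b\ge\theta C$ and integrality we get $b-aC/q\ge1/q$. From the given point of $P$ we get $b-aC/q>\varepsilon C-1$. Adding $q$ times the first inequality to the second yields $(q+1)(b-aC/q)>\varepsilon C$, as required. $\square$

We need three families. The first transfers Chvátal's lower bound for edge relaxations of complete graphs [4] by the usual stretching of nodes into paths. The second consists of antiwebs, whose ranks were studied by Holm, Torres and Wagler [14]. We include short proofs for both. For the third we slow down the cuts by Diophantine approximation, in the spirit of Rothvoß and Sanità [17].

**Theorem 8** *The rank $\rho$ is unbounded on each of the following classes:*

*(i) the graphs of maximum degree at most $3$ and girth greater than $2g$, for any fixed $g\ge2$;*

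*(ii) the $2K_2$-free graphs with clique number at most $3$;*

*(iii) the complete joins of two odd holes. These have clique number $4$ and contain no induced fork or $K_{1,3}+K_1$.*

**Proof:** (i) Take $n$ disjoint paths, the $i$-th with nodes $(i,0),\dots,(i,2gn)$. For $1\le i<j\le n$, join $(i,2gj)$ to $(j,2gi)$. The resulting graph $G$ has the required degrees and girth.

Let $R=\{y\in[0,1]^n: y_i+y_j\le1\text{ for }i\ne j\}$. Let $\varphi(y)$ have value $y_i$ on the even nodes of path $i$ and $1-y_i$ on its odd nodes. Then $\varphi(R)\subseteq\mathrm{QSTAB}(G)$. Lemma 7 with $a=0$, $q=1$ gives $2^{-t-1}\mathbf 1\in R^t$. By (1), its image $x$ lies in $\mathrm{QSTAB}(G)^t$.

Suppose $x$ is a convex combination of stable sets. Each of them meets every path edge, so on each path it takes all even nodes or all odd nodes. It takes the even nodes on at most one path. Hence $n2^{-t-1}\le1$, and so $\rho(G)>t$ whenever $n>2^{t+1}$.

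(ii) Let $G$ have node set $\mathbb Z_{4d-1}$, two nodes being adjacent when their circular distance is at least $d$. This antiweb has $\omega(G)=3$ and $\alpha(G)=d$.

Consider a 4-cycle in the complement. Its steps have length at most $d-1$, so their signed sum is zero and the cycle lifts to the integers. The two cycle-neighbors of the smallest lifted node are within distance $d-1$, which gives a chord. So $G$ is $2K_2$-free.

We have $\frac13\mathbf 1\in\mathrm{QSTAB}(G)$. By rotational symmetry, the largest $\theta$ with $\theta\mathbf 1\in\mathrm{STAB}(G)$ is $\frac d{4d-1}=\frac14+\frac1{4(4d-1)}$. Lemma 7 with $a=1$, $q=4$ and $\varepsilon=\frac1{12}$ gives $5^{\rho(G)}\ge(4d-1)/3$.

(iii) The fork and $K_{1,3}+K_1$ have connected complements. An induced copy of either in a join would thus lie within one hole, which is impossible.

Let $G$ be the join of holes $C$ and $C'$ with $2m+1$ and $2\ell+1$ nodes, where $m\ge2$ and $\ell=\lceil\sqrt2\,m\rceil\le2m$. Put $P=\mathrm{QSTAB}(G)$. The vector equal to $\frac m{2m+1}$ on $C$ and zero elsewhere lies in $\mathrm{STAB}(G)$, as does its analogue for $C'$. Let $u$ be their midpoint.

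The valid inequality $x(C)/m+x(C')/\ell\le1$ is tight at $u$, so $(1+\varepsilon)u\notin\mathrm{STAB}(G)$ for $\varepsilon>0$. On the other hand, $(1+\frac1{2\ell})u\in P$, since its coordinates are at most $\frac14$. We claim that, for $0<\eta\le\frac12$, $\eta'=2^{-12}\eta^2$ and $m\ge1/\eta'$,

$$(1+\eta/\ell)\,u\in P^t\quad\Longrightarrow\quad(1+\eta'/\ell)\,u\in P^{t+1}. \tag{6}$$

Suppose a cut $cx\le b$ for $P^t$ is violated by the second point. Then $b\ge0$ and

$$cu\le b<(1+\eta'/\ell)\,cu,\qquad (1+\eta/\ell)\,cu<b+1 .$$

It follows that $0<cu<2\ell/\eta$, and hence

$$1\le b<8m/\eta,\qquad b-cu<\eta' b/\ell . \tag{7}$$

Write $b=im+r=j\ell+r'$ with $0\le r<m$ and $0\le r'<\ell$. Validity of the cut gives $c(C)\frac m{2m+1}\le b$. Since $c(C)$ is an integer, $c(C)\le2b+i$. Likewise $c(C')\le2b+j$. Therefore

$$b-cu\ \ge\ \frac r{2(2m+1)}+\frac{r'}{2(2\ell+1)}\ \ge\ \frac{r+r'}{5\ell},$$

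and (7) yields $r+r'<5\eta' b$. This excludes $i=0$, where $r=b$. So $1\le i<8/\eta$, which implies $i^2\le m/6$. As $j\le i$ and $i^2-2j^2$ is a nonzero integer,

$$r+r'\ \ge\ |im-j\ell|\ \ge\ m\,|i-\sqrt2\,j|-j\ \ge\ \frac m{3i}-i\ \ge\ \frac m{6i}.$$

With $b<2im$ we obtain $(r+r')/b>1/(12i^2)>\eta^2/768>5\eta'$. This contradiction proves (6).

Starting from $\eta=\frac12$, after $t$ steps we reach $\eta=2^{12-13\cdot2^t}$. Thus $\rho(G)>t$ whenever $m\ge2^{13\cdot2^t}$. $\square$

The classification now follows from Theorems 4, 6 and 8.

**Corollary 9** *For a graph $H$, the following are equivalent:*

*(a) the $H$-free graphs are $\rho$-bounded;*

*(b) $\rho$ is bounded on the $H$-free graphs with clique number at most $4$;*

*(c) $H$ is the claw or an induced subgraph of $P_4+sK_1$ for some $s$.*

**Proof:** Theorems 4 and 6 show that (c) implies (a), and (a) clearly implies (b).

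Assume (b). By Theorem 8(i), with $2g\ge|V(H)|$, the graph $H$ is a forest of maximum degree at most $3$. If $H$ has a node of degree $3$, it contains an induced claw. Any further node would extend this claw to an induced fork or $K_{1,3}+K_1$. So $H$ is the claw, by Theorem 8(iii).

Otherwise $H$ is a disjoint union of paths, and it is $2K_2$-free by Theorem 8(ii). So at most one of the paths has an edge, and that path has at most four nodes. $\square$

**Consequences for facets and edge relaxations.** The two positive cases differ in nature. Odd holes are claw-free, facet-inducing and have clique number two. Together with Theorem 6 and Corollary 9, this gives a second classification: *there are finitely many facet-inducing $H$-free graphs of each clique number if and only if $H$ is an induced subgraph of some $P_4+sK_1$.*

Next, consider the edge relaxation, given by $0\le x\le\mathbf 1$ and $x_u+x_v\le1$ for all edges $uv$. For $q\ge3$, the constraint of a $q$-clique follows in one round from those of its $(q-1)$-cliques. So the edge relaxation has rank between $\rho(G)$ and $\rho(G)+\omega(G)$. By (1) and the estimate for $R$ in Theorem 8(i), its rank is also at least $\log_2\omega(G)-1$. Hence, for the graphs $H$ in Corollary 9(c), *a class of $H$-free graphs has edge relaxations of bounded Chvátal-rank exactly when it has bounded clique number.* This statement fails for every other $H$.

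Finally, the dependence on the clique number in Corollary 9 can be dropped only when $H$ is an induced subgraph of $P_4$, in which case all $H$-free graphs are perfect. Every other graph in (c) has three pairwise nonadjacent nodes, so the graphs of stability number two from [6] are $H$-free. We have not optimized the bounds in Theorems 4 and 6. In particular, we leave open whether every $\rho$-bounded class of $H$-free graphs admits a bound polynomial in the clique number.

## References

[1] S. Bianchi, M. Escalante, G. Nasini and A. Wagler, *Lovász-Schrijver PSD-operator on claw-free graphs.* arXiv:1612.02670.

[2] M. Chudnovsky and P. Seymour, *The structure of claw-free graphs.* Surveys in Combinatorics 2005, London Math. Soc. Lecture Note Ser. 327, 153–171.

[3] M. Chudnovsky and P. Seymour, *Claw-free graphs. V. Global structure.* J. Combin. Theory B 98 (2008) 1373–1410.

[4] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems.* Discrete Math. 4 (1973) 305–337.

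[5] V. Chvátal, *On certain polytopes associated with graphs.* J. Combin. Theory B 18 (1975) 138–154.

[6] V. Chvátal, W. Cook and M. Hartmann, *On cutting-plane proofs in combinatorial optimization.* Linear Algebra Appl. 114/115 (1989) 455–499.

[7] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices.* J. Res. Nat. Bur. Standards 69B (1965) 125–130.

[8] F. Eisenbrand, G. Oriolo, G. Stauffer and P. Ventura, *The stable set polytope of quasi-line graphs.* Combinatorica 28 (2008) 45–67.

[9] Y. Faenza, G. Oriolo and G. Stauffer, *Separating stable sets in claw-free graphs via Padberg-Rao and compact linear programs.* Proc. SODA 2012, 1298–1308.

[10] A. Galluccio, C. Gentile and P. Ventura, *The stable set polytope of claw-free graphs with stability number at least four, I and II.* J. Combin. Theory B 107 (2014) 92–122 and 108 (2014) 1–28.

[11] R. Giles and L.E. Trotter, Jr., *On stable set polyhedra for $K_{1,3}$-free graphs.* J. Combin. Theory B 31 (1981) 313–326.

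[12] A. Gyárfás, *Problems from the world surrounding perfect graphs.* Zastos. Mat. 19 (1987) 413–441.

[13] D. Hermelin, M. Mnich and E.J. van Leeuwen, *Parameterized complexity of induced graph matching on claw-free graphs.* Algorithmica 70 (2014) 513–560; arXiv:1206.7105.

[14] E. Holm, L.M. Torres and A.K. Wagler, *On the Chvátal-rank of linear relaxations of the stable set polytope.* Int. Trans. Oper. Res. 17 (2010) 827–849.

[15] G. Oriolo, *Clique family inequalities for the stable set polytope of quasi-line graphs.* Discrete Appl. Math. 132 (2003) 185–201.

[16] A. Pêcher and A.K. Wagler, *A note on the Chvátal-rank of clique family inequalities.* RAIRO Oper. Res. 41 (2007) 289–294.

[17] T. Rothvoß and L. Sanità, *0/1 polytopes with quadratic Chvátal rank.* arXiv:1204.4753.

[18] P. Rzążewski, *Parameterized complexity of $k$-Coloring in graphs with no long induced paths.* arXiv:2608.17835.

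[19] G. Stauffer, *On the stable set polytope of claw-free graphs.* PhD thesis, EPF Lausanne, 2005.
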